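# An isotropic Wegner estimate for diluted Wishart matrices with bounded degrees and continuous weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the signal carried by a non-zero mean is shared among the principal components of $J=X^TX$, where $X$ is a sparse $N\times M$ data matrix. Rows and columns have at most $R\ge3$ and $C\ge3$ non-zero entries, and every degree up to these cutoffs occurs with positive frequency. The weights are independent, with a compactly supported density of bounded variation. On compact subsets of the open bulk, we prove that the averaged spectral projector of an interval $I$ has operator norm $O(|I|)$, uniformly in $M$ and at every scale. On these sets the limiting spectral measure of the signal has a density bounded above and below, and with high probability every eigenvector has squared overlap at most $M^{-1/6+o(1)}$ with the signal. For non-negative weights we show that the detachment transition is discontinuous: the weight of the signal at the top of its spectrum is either zero or at least a constant that depends only on the degree distributions.

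## 1. Introduction

Principal Component Analysis works when the structure in a data set is concentrated on a few eigenvectors of its covariance matrix. The simplest such structure is a non-zero mean, which singles out the direction $\mathbf 1=(1,\dots,1)$. For dense data, a sufficiently large mean creates an isolated eigenvalue whose eigenvector is correlated with $\mathbf 1$.

Budnick, Forer, Vivo, Aufiero, Bartolucci and Caccioli [1] considered data with a bounded number of non-zero entries in each row and column. They computed the top eigenpair by the replica method, assuming a spectral gap. They left open the non-gapped regime and the nature of the detachment transition.

The non-gapped regime is much larger than simulations suggest. Rare local configurations fill the spectrum up to an edge $\lambda_e$ that depends only on the cutoffs and on the largest weight. Even a strong signal may therefore have its mean-field eigenvalue inside the bulk. One might expect it to survive there, either as an embedded eigenvector or as a small group of eigenvectors.

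We show that it does neither, when the weights have a compactly supported density of bounded variation and all degrees up to the cutoffs occur. Away from the ends of the bulk, $k$ consecutive principal components capture a fraction $O(k/M+M^{-1/6+\varepsilon})$ of the signal. This follows from a Wegner estimate that holds in every direction and at every scale. It requires no smallness of the mean and no knowledge of whether the eigenvectors are localised. For non-negative weights we also prove that the signal detaches with a jump. The uniform-weight ensemble simulated in [1] at $q=8$ turns out to lie on the non-gapped side.

Section 2 reviews earlier work, and section 3 defines the model and states the results. Section 4 proves the Wegner estimate. Section 5 derives the bounds on overlaps, section 6 treats the detachment transition, and section 7 concludes. Two technical estimates are proved in the appendices.

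## 2. Literature review

For dense covariance matrices, the detachment of an outlier is the transition of Baik, Ben Arous and Péché [2]. The overlaps of the other eigenvectors with a fixed direction are controlled by isotropic local laws [3]. These laws rely on the concentration of resolvent entries, which fails at bounded degree.

For sparse matrices, top eigenpairs have been computed by the cavity and replica methods [1,4,5], recently also in the presence of a dense spike [6,7]. For the Anderson model on the Bethe lattice, the entry of the isolated eigenvalue into the tail of the spectrum is discussed in [8,9]. Discontinuous transitions caused by thin spectral edges are known in dense models [10,11].

Rigorous work on the bulk at bounded degree mostly concerns the spectral measure of a single vertex; see the survey [12]. Arras and Bordenave [13] found absolutely continuous spectrum for Galton–Watson trees of large mean degree. Bordiga, Cipolloni and Salvi [14] showed that the averaged measure has an absolutely continuous component throughout the supercritical regime. These results do not control the spectral measure of $\mathbf 1$, which depends on all $M^2$ resolvent entries. For example, a random regular graph has a bounded limiting density of states, while the spectral measure of $\mathbf 1$ is a single atom.

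Wegner's estimate [15] has the same limitation. It bounds the diagonal entries of the averaged spectral projector, and so loses a factor $M$ when applied to $\mathbf 1$. Resolvent bounds in every direction are known for dense Gaussian perturbations [16], and for Lloyd's model with a Cauchy potential on every site [17]. We know of no such bound for diluted matrices.

Our proof finds Lloyd's model inside the diluted ensemble, on a small positive fraction of the sites. The use of elliptic Möbius maps in lemma 1 is related to an argument in [14]. Appendix B adapts the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [18]. The second-moment argument of section 6 is in the spirit of the tree-graph inequalities of Aizenman and Newman [19].

## 3. Formulation of the problem

Let $X_{ij}=c_{ij}K_{ij}$ and $J=X^TX$, with $M\to\infty$ and $N/M\to\alpha^2\in(0,\infty)$. We regard $X$ as a weighted bipartite graph on rows and columns, and write $\langle\cdot\rangle$ for averages. The following assumptions hold throughout.

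- **Degrees.** Fix $R,C\ge3$. The matrix $(c_{ij})$ is uniform among $0/1$ matrices with prescribed row sums, at most $R$, and prescribed column sums, at most $C$. The empirical degree distributions converge to laws $p_r$ and $p_c$ that are positive on $\{1,\dots,R\}$ and $\{1,\dots,C\}$ respectively.
- **Weights.** The $K_{ij}$ are i.i.d. and independent of the graph. Their density $p(K)$ has compact support and bounded variation on $\mathbb R$.

The truncated Poisson degrees and uniform weights of [1] satisfy these assumptions. Set

$$\kappa=\max\{|K|:K\in\operatorname{supp}p\},\qquad z_e=\kappa\big(\sqrt{R-1}+\sqrt{C-1}\big),\qquad \lambda_e=z_e^2 .$$

We call $(0,\lambda_e)$ the bulk. Any tree with these bounds on degrees and weights has norm at most $z_e$, by comparison with the biregular tree. The matrix itself satisfies $\|J\|\le\lambda_{\max}:=\kappa^2RC$.

We use three standard facts about graphs with bounded prescribed degrees [12,20,21].

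- **(F1)** The graph is the configuration model conditioned to have no multiple edges, and this event has probability bounded away from zero.
- **(F2)** In the configuration model, a statistic that changes by at most $b$ when two edges are switched, or one weight is changed, has sub-Gaussian fluctuations of order $b\sqrt M$.
- **(F3)** The graph converges locally, in probability, to the two-type unimodular Galton–Watson tree with degree laws $p_r,p_c$. Its non-root rows and columns have mean offspring numbers $d_r<R-1$ and $d_c<C-1$.

In particular, take any finite tree with at least one edge that respects the cutoffs. For some $c>0$ it occurs at least $cM$ times as a connected component, except with probability $O(e^{-cM})$.

Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $J$, with orthonormal eigenvectors $v_m$. The overlaps and the spectral measure of the signal are

$$\Omega_m=\frac{(\mathbf 1^Tv_m)^2}{M},\qquad \nu_M=\sum_{m=1}^M\Omega_m\,\delta_{\lambda_m}.$$

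The moments of $\nu_M$ are averages of local quantities. By (F3), $\nu_M$ converges weakly in probability to a deterministic probability measure $\nu$.

**Theorem 1 (isotropic Wegner estimate).** *For every compact interval $B\subset(0,\lambda_e)$ there is a constant $L$ such that, for all large $M$, every interval $I\subset B$ and every deterministic $w\in\mathbb R^M$,*

$$\Big\langle\sum_{m:\,\lambda_m\in I}(w^Tv_m)^2\Big\rangle\le L\,|I|\,|w|^2 .\tag{1}$$

**Theorem 2 (the signal in the bulk).** *Let $B\subset(0,\lambda_e)$ be a compact interval and $0<\varepsilon<1/6$. There is a constant $L$ such that the following hold with probability tending to one.*

*(a) Every interval $I\subset B$ with $|I|\ge M^{-1/6+\varepsilon}$ satisfies $|I|/L\le\nu_M(I)\le L|I|$.*

*(b) For every $k\ge1$, any $k$ consecutive eigenvectors with eigenvalues in $B$ have total overlap at most $L(k/M+M^{-1/6+\varepsilon})$.*

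*In particular, $\nu$ is purely absolutely continuous on $(0,\lambda_e)$, and its density on $B$ lies between $1/L$ and $L$.*

To describe the transition, define

$$\lambda_*=\max\operatorname{supp}\nu,\qquad \chi=\sum_{n\ge0}\lambda_e^{-n}\int\lambda^n\,\nu(d\lambda).$$

Theorem 2 gives $\lambda_*\ge\lambda_e$. In section 6 we express $\chi$ through the linear cavity recursion at $\lambda=\lambda_e$.

**Theorem 3 (discontinuous detachment).** *Assume in addition that the weights are non-negative. There is $\omega_0>0$, depending only on $p_r$ and $p_c$, with the following property.*

*(a) If $\chi<\infty$, then $\nu([\lambda_e,\infty))=0$, and $\max\{\Omega_m:\lambda_m\ge a\}\to0$ in probability for every $a\in(0,\lambda_e)$. This case holds whenever*

$$d_rd_c\langle K\rangle^2<\kappa^2\sqrt{(R-1)(C-1)} .\tag{2}$$

*(b) If $\chi=\infty$, then $\nu(\{\lambda_*\})\ge\omega_0$. If moreover $\lambda_*>\lambda_e$, the number of eigenvalues above $(\lambda_e+\lambda_*)/2$ has bounded mean.*

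In case (b), the estimate (1) fails near $\lambda_*$. Thus theorem 1 cannot be extended to the whole positive axis.

## 4. Proof of the isotropic Wegner estimate

We work with the linearisation

$$A=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},$$

and extend $w$ by zero on the rows. For $I\subset(0,\infty)$ we have $w^T1_I(J)w=2\,w^T1_{\sqrt I}(A)w$. By compactness, it suffices to find for each $z_0\in(0,z_e)$ a neighbourhood $U$ such that

$$\big\langle w^T1_I(A)w\big\rangle\lesssim|I|\,|w|^2\qquad\text{for all open intervals }I\subset U.\tag{3}$$

In this section, implicit constants depend only on $z_0$ and the model.

The proof has five steps.

1. We construct a finite tree whose self-energy has a Cauchy component.
2. We average over this component, which turns copies of the tree into absorbing sites.
3. We average over the weights at a column, and bound the mean amplitude there by the amplitudes that absorbers would see at its neighbours.
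4. We bound those amplitudes by the total absorption, using a switching of edges.
5. We close the resulting inequality and remove the regularisation.

### 4.1. A finite tree with a Cauchy component

Consider a finite rooted tree $F$ with one additional edge at its root, called the stem. Its self-energy is

$$\sigma_F(z)=K_{\rm stem}^2\,\big[(z-A_F)^{-1}\big]_{\rm root,root}.$$

In terms of the subtrees of the root, it obeys the recursion $\sigma=K^2/(z-\sum_i\sigma_i)$.

**Lemma 1.** *There exist a tree $F$ rooted at a column, which together with its stem respects the cutoffs, an open interval $\mathcal I\not\ni0$ on which $p$ is bounded below, a neighbourhood $U$ of $z_0$, and $\delta\in(0,1)$, such that for every $z\in U$*

$$\mathbb P\big(\sigma_F(z)\in d\sigma,\ \text{all weights lie in }\mathcal I\big)\ge\delta\,\frac{d\sigma}{\pi(1+\sigma^2)} .$$

*Proof.* A density of bounded variation is continuous off a countable set. We can therefore choose $K_0\ne0$, with $p$ bounded below near $K_0$, such that $z_0/|K_0|<\sqrt{R-1}+\sqrt{C-1}$.

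The intervals $(|\sqrt j-\sqrt l|,\sqrt j+\sqrt l)$, for $1\le j\le C-1$ and $1\le l\le R-1$, cover $(0,\sqrt{R-1}+\sqrt{C-1})$. Indeed, the first is $(0,2)$, and raising $j$ or $l$ by one produces an overlapping interval. Fix $j$, $l$ and a small interval $\mathcal I\ni K_0$ such that

$$|\sqrt j-\sqrt l|<z_0/|K|<\sqrt j+\sqrt l\qquad(K\in\mathcal I).\tag{4}$$

Condition all weights to lie in $\mathcal I$. Let $F_0$ be a single column. Let $F_{n+1}$ be a column with $j$ row children, each of which carries $l$ copies of $F_n$.

Say that a random variable depending on $z$ *covers* $t\in\mathbb R\cup\{\infty\}$ if, for all $z$ near $z_0$, its law dominates a fixed multiple of the Cauchy law on a fixed neighbourhood of $t$.

Suppose $\sigma$ covers $t$. Then a sum of $j$ independent copies covers $jt$. For finite $t$ this follows by convolution. For $t=\infty$ it follows by keeping $j-1$ of the copies in a bounded interval. Conditioning on the stem weight, we see that the next variable in the recursion covers $K^2/(z_0-jt)$ for every $K\in\mathcal I$.

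The variable $\sigma_{F_0}=K^2/z$ covers $t_0=K_0^2/z_0$. Hence $\sigma_{F_n}$ covers $T_K^nt_0$ for every $K\in\mathcal I$, where $T_K$ is the Möbius map with matrix

$$\begin{pmatrix}0&K^2\\-j&z_0\end{pmatrix}\begin{pmatrix}0&K^2\\-l&z_0\end{pmatrix}.$$

After normalising the determinant to one, the trace is $(z_0^2/K^2-j-l)/\sqrt{jl}$. By (4) it lies in $(-2,2)$. Thus $T_K$ is conjugate to a rotation of the projective line, and its rotation number is continuous and non-constant in $K$.

A lift of $T_K^n$ displaces every point by $n$ times the rotation number, up to one full turn. For large $n$, the continuous curve $K\mapsto T_K^nt_0$ therefore goes round the whole projective line. Then $F=F_n$ covers every point, and compactness gives the lemma. ∎

We take $U$ bounded and bounded away from zero.

### 4.2. Resonators and absorbers

Colour each vertex red or blue, independently and with equal probabilities. A *resonator* is a component of the red subgraph that is joined to the rest of the graph by exactly one edge and, with that edge as stem, is a copy of $F$. Distinct resonators are disjoint and non-adjacent. The stem of a resonator $a$ ends at a blue row $y(a)$, its *host*.

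Call a column *plain* if it and all its neighbours are blue, and its connected component has at least three vertices. Define

$$f_x=2^{1+\deg x}\,w_x\,1\{x\text{ is plain}\},$$

with $f=0$ on the rows.

The average of $f$ over the colours is the restriction of $w$ to components with at least three vertices. Isolated vertices do not contribute to (3). Isolated edges contribute $O(|I||w|^2)$, because $p$ is bounded. By convexity, it is enough to prove

$$\big\langle f^T1_I(A)f\big\rangle\lesssim|I|\,|w|^2.\tag{5}$$

Let $Q$ project onto the vertices outside the resonators, so that $Qf=f$. Fix $z\in U$ and $0<\eta\le1$, and put

$$\zeta=z+i\eta,\qquad W_\eta(z)=f^T(z-A+i\eta Q)^{-1}f .$$

Eliminating the resonators by a Schur complement gives

$$W_\eta(z)=f^T(\zeta-H-V)^{-1}f,\qquad V=\sum_a\sigma_a\,e_{y(a)}e_{y(a)}^T,$$

where $H$ is the restriction of $A$ to the range of $Q$. Given the graph and the colours, the $\sigma_a$ are real, i.i.d. and independent of $H$.

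By lemma 1, we may sample each $\sigma_a$ by first tossing a coin. With probability $\delta$ the resonator is *active*, and $\sigma_a$ is standard Cauchy. Otherwise $\sigma_a$ has the residual law.

The Cauchy average of a bounded holomorphic function on the lower half-plane is its value at $-i$. The resolvent above is holomorphic there in each $\sigma_a$, with norm at most $1/\eta$. Let $\tilde V$ be obtained by replacing every active $\sigma_a$ with $-i$, and set

$$G=(\zeta-H-\tilde V)^{-1},\qquad\psi=Gf.$$

Then $\langle W_\eta(z)\rangle=\langle f^T\psi\rangle$. Taking the imaginary part of $\bar\psi^T(\zeta-H-\tilde V)\psi=\bar\psi^Tf$ yields

$$S:=-\operatorname{Im}\langle W_\eta(z)\rangle=\big\langle-\operatorname{Im}f^T\psi\big\rangle\ \ge\ \Big\langle\sum_{a\ {\rm active}}|\psi_{y(a)}|^2\Big\rangle .\tag{6}$$

Our aim is to show $S\lesssim|w|^2$, uniformly in $z$ and $\eta$.

### 4.3. Averaging the weights at one column

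Let $x$ be a plain column, with neighbours $y_1,\dots,y_s$ and incident weights $K=(K_1,\dots,K_s)$. Let $G^{(x)}$ be the inverse of $\zeta-H-\tilde V$ with $x$ deleted. Write $\Gamma$ for its block on the neighbours, and $h$ for the restriction of $G^{(x)}f$ to them. Columns carry no potential, so

$$\psi_x=\frac{f_x+K^Th}{D},\qquad D=\zeta-K^T\Gamma K=\frac1{G_{xx}},\qquad\operatorname{Im}D\ge\eta .$$

Now add an extra potential $-i$ at each of $y_1,\dots,y_s$ in this cavity problem. Let $\hat h_x\in\mathbb C^s$ be the resulting values at those sites. The resolvent identity gives

$$h=(1+i\Gamma)\hat h_x .$$

Neither $\Gamma$ nor $\hat h_x$ depends on $K$.

Put $\ell(K)=\log D$, with $0<\operatorname{Im}\ell<\pi$. Since $\Gamma$ is symmetric,

$$\frac{\Gamma K}{D}=-\frac12\nabla\ell,\qquad\frac1D=\frac1\zeta\Big(1-\frac12K^T\nabla\ell\Big).$$

Therefore

$$\psi_x=\frac{f_x+K^T\hat h_x}{\zeta}\Big(1-\frac12K^T\nabla\ell\Big)-\frac i2\,\hat h_x^T\nabla\ell .$$

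We average over $K$ and integrate by parts. The derivative $dp$ is a finite measure on $[-\kappa,\kappa]$, so

$$|\langle\psi_x\rangle_K|\lesssim\Lambda_x\big(|w_x|+|\hat h_x|\big),\qquad|\langle G_{xx}\rangle_K|\lesssim\Lambda_x,\tag{7}$$

where

$$\Lambda_x=1+\langle|\ell|\rangle_K+\sum_{i=1}^s\int|\ell(K)|\;|dp|(K_i)\prod_{j\ne i}p(K_j)\,dK_j .$$

The poles of the resolvent have been replaced by logarithms. Appendix A proves that these are harmless.

**Lemma 2.** *Conditionally on the graph and the colours, $\langle\Lambda_x^2\rangle\lesssim1$ for every plain column $x$, uniformly in $M$, $z\in U$ and $0<\eta\le1$.*

### 4.4. Switching absorbers into the graph

A *spare* is a connected component made of an active resonator and a host of degree one. The underlying tree occurs a linear number of times, and the colours and coins of different copies are independent. Hence, for some $c>0$, the event $\mathcal G$ that there are at least $cM$ spares satisfies $\mathbb P(\mathcal G^c)\lesssim e^{-cM}$. This event is independent of the weights in $H$, given the graph and the colours.

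**Lemma 3.** *For every column $x$ and all large $M$,*

$$\big\langle1_{\mathcal G}\,1\{x\text{ plain}\}\,|\hat h_x|^2\big\rangle\lesssim S/M .$$

*Proof.* By a configuration we mean the graph, the colours and the coins. Take a configuration $\omega\in\mathcal G$ in which $x$ is plain, with neighbours $y_1<\dots<y_s$. Choose an ordered list of $s$ distinct spares, with resonators $a_i$, roots $r_i$ and hosts $b_i$. There are at least $(cM/2)^s$ such lists. For each $i$, make the replacement

$$\{xy_i,\ r_ib_i\}\ \longrightarrow\ \{xb_i,\ r_iy_i\}.$$

Call the result $\omega'$. Its graph is simple and has the same degrees. Its resonators are the same, and we keep their coins. Thus $\omega'$ and $\omega$ have the same probability.

In $\omega'$, the column $x$ is the centre of an isolated star, and each $y_i$ has gained one active resonator. Every blue column other than $x$ keeps its neighbours. Plainness depends only on the colours and degrees of a column and its neighbours, so $f$ is unchanged off $x$.

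The problem that defines $\psi$ in $\omega'$ is therefore, at the sites $y_i$, exactly the problem that defines $\hat h_x$ in $\omega$. Averaging over the weights and the inactive potentials gives

$$\big\langle|\hat h_x|^2\big\rangle_\omega=\sum_{i=1}^s\big\langle|\psi_{y(a_i)}|^2\big\rangle_{\omega'} .$$

Given $\omega'$ and $(a_1,\dots,a_s)$, there are at most $s!$ possibilities for $\omega$. Also, a configuration has at most $M$ resonators. Summing over configurations and lists, we obtain

$$(cM/2)^s\,\big\langle1_{\mathcal G}1\{x\text{ plain}\}|\hat h_x|^2\big\rangle\le s!\,s\,M^{s-1}\Big\langle\sum_{a\ {\rm active}}|\psi_{y(a)}|^2\Big\rangle .$$

Since $s\le C$, the lemma follows from (6). ∎

### 4.5. Closing the inequality

On $\mathcal G$ we combine (7), lemmas 2 and 3, and the Cauchy–Schwarz inequality:

$$\big|\langle1_{\mathcal G}f^T\psi\rangle\big|\lesssim\sum_x|w_x|\Big(|w_x|+\sqrt{S/M}\Big)\le|w|^2+|w|\sqrt S .$$

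On $\mathcal G^c$ we use that $-\operatorname{Im}G$ is positive semidefinite, which gives

$$-\operatorname{Im}f^T\psi\le M\sum_xf_x^2\,(-\operatorname{Im}G_{xx}).$$

By (7) and lemma 2, this event contributes $O(M|w|^2\,\mathbb P(\mathcal G^c)^{1/2})=O(|w|^2)$ to $S$.

Altogether $S\lesssim|w|^2+|w|\sqrt S$. Since $S$ is finite for $\eta>0$, we conclude that

$$-\operatorname{Im}\langle W_\eta(z)\rangle\lesssim|w|^2\qquad(z\in U,\ 0<\eta\le1).\tag{8}$$

It remains to let $\eta\to0$. For a fixed matrix and colouring, $W_\eta$ is a rational function of $z$. On the upper half-plane it has non-positive imaginary part, and it behaves as $|f|^2/z$ at infinity. It is also bounded there by $|f|^2/\eta$. Indeed, with $u=(z-A+i\eta Q)^{-1}f$ we have $\eta|Qu|^2\le|W_\eta|\le|f||Qu|$.

Thus $W_\eta$ is the Stieltjes transform of the measure $-\pi^{-1}\operatorname{Im}W_\eta(z)\,dz$. As $\eta\to0$, it converges on the upper half-plane to $f^T(z-A)^{-1}f$. These measures therefore converge weakly to the spectral measure of $f$. For open $I\subset U$, Fatou's lemma and (8) give (5). This proves theorem 1. ∎

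## 5. Overlaps of the bulk eigenvectors

Theorem 1 concerns averages. To control a single matrix we need concentration on short spectral scales.

In the next lemma, empty rows and columns are discarded; this only affects the eigenvalue zero. We write $E$ for the number of edges, so that $E$ is of order $M$.

**Lemma 4.** *Let $P$ be a polynomial of degree at most $d\ge1$, with $|P|\le1$ on $[0,\lambda_{\max}]$. Let $Y$ be either $E^{-1}\mathbf 1^TP(J)\mathbf 1$ or $E^{-1}\operatorname{Tr}P(J)$. Let $y$ be the limit of $\langle Y\rangle$ when the degree sequence is repeated more and more times. In the configuration model, for large $M$ and each fixed integer $k\ge1$,*

$$|\langle Y\rangle-y|\lesssim d^4/M,\qquad\big\langle(Y-y)^{2k}\big\rangle\lesssim_k(d^4/M)^k .$$

The proof is in appendix B. By (F1), the second bound also holds for simple graphs.

### 5.1. The upper bound

Let $n$ be an odd integer of order $M^{1/6-\varepsilon}$. For $\lambda_0\in B$, set

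$$P(\lambda)=\Big(\frac{\sin(n\arcsin t)}{nt}\Big)^2,\qquad t=\frac{\lambda-\lambda_0}{\lambda_{\max}} .$$

This is a polynomial of degree $2n-2$. On $[0,\lambda_{\max}]$ it satisfies $0\le P\le\min\{1,(nt)^{-2}\}$, and $P\ge4/\pi^2$ for $|t|\le1/n$.

Apply theorem 1 with $w=\mathbf 1/\sqrt M$ on an interval slightly larger than $B$. For $Y=E^{-1}\mathbf 1^TP(J)\mathbf 1$, this gives $\langle Y\rangle\lesssim1/n$. By lemma 4, every fixed $L^{2k}$ norm of $Y-\langle Y\rangle$ is $O(n^2M^{-1/2})=O(M^{-3\varepsilon}/n)$.

Choose $k$ large and take a union bound over $O(n)$ equally spaced values of $\lambda_0$. With probability tending to one, every subinterval of $B$ of length $1/n$ then has $\nu_M$-mass $O(1/n)$. This proves the upper bound in theorem 2(a).

### 5.2. The lower bound

Fix $z_0\in(0,z_e)$, and take $F$ and $\mathcal I$ from lemma 1. Form a tree $F^*$ by attaching to one row the stem of $F$ and two column leaves, with weights $K_1,K_2$.

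Suppose $z_0$ is not an eigenvalue of $A_F$, which holds almost surely. Then $z_0$ is an eigenvalue of $F^*$ exactly when

$$K_1^2+K_2^2=z_0\big(z_0-\sigma_F(z_0)\big).$$

In that case it is simple, because the eigenvector is determined by its value at the new row. If this value is one, the column entries sum to $(K_1+K_2)/z_0+b$, where $b$ depends only on the weights of $F$ and its stem.

By lemma 1, we can choose those weights in $\mathcal I$ so that the circle above meets the open square $\mathcal I^2$. The sum $K_1+K_2$ is not constant on an arc. So there is a choice of all weights in $\mathcal I$ for which $z_0$ is a simple eigenvalue with non-zero column sum.

Near this choice, the eigenvalue is a smooth function of the weights. It is homogeneous of degree one, so its gradient does not vanish. Hence, for every interval $I$ close to $z_0$, with probability $\gtrsim|I|$ the tree $F^*$ has an eigenvalue in $I$ whose unit eigenvector has column sum bounded away from zero.

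There are linearly many isolated copies of $F^*$, with independent weights. Cover $\sqrt B$ by finitely many such neighbourhoods, and apply Chernoff's bound on a grid of mesh $M^{-1/2}$. With probability tending to one, every $I\subset B$ with $|I|\ge M^{-1/6+\varepsilon}$ satisfies

$$\nu_M(I)\gtrsim|I|,\qquad\#\{m:\lambda_m\in I\}\gtrsim M|I| .\tag{9}$$

This completes part (a).

By (9), any $k$ consecutive eigenvalues in $B$ lie in an interval of length $O(k/M+M^{-1/6+\varepsilon})$. Part (b) follows from part (a). The statement about $\nu$ follows by weak convergence. ∎

## 6. The detachment transition

We now prove theorem 3. The weights are non-negative, and by scaling we take $\kappa=1$.

### 6.1. The cavity recursion at and above the edge

Root the limiting tree at a column. For $z\ge z_e$, give a walk of length $n$ the weight $z^{-n-1}\prod K$. Let $g$ be the total weight of the closed walks at the root. Let $u$ be the total weight of the walks from the root that end at a column.

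Write $(g_r,h_r)$ and $(g_c,h_c)$ for the corresponding sums in the subtree below a non-root row or column. Decomposing walks at their visits to the root gives

$$g=\frac1{z-\sum_iK_i^2g_i},\qquad h=g\Big(\phi+\sum_iK_ih_i\Big),\tag{10}$$

where $\phi$ is one at columns and zero at rows. The second equation also holds for $u$. Without the source $\phi$, these are the recursions of [1] in different variables. By (F3),

$$z\langle u\rangle=\sum_{n\ge0}z^{-2n}\int\lambda^n\,\nu(d\lambda).$$

In particular, $\chi$ is the value of $z\langle u\rangle$ at $z=z_e$.

Induction on trees of finite depth, followed by monotone convergence, gives

$$g_r\le\frac1{\sqrt{C-1}},\qquad g_c\le\frac1{\sqrt{R-1}},\qquad g_{\rm root}\le\Big(\sqrt{R-1}-\frac1{\sqrt{C-1}}\Big)^{-1}.\tag{11}$$

Insert (11) in (10) and average, again on trees of finite depth. Over two generations, the first moment obeys an affine inequality with slope $d_rd_c\langle K\rangle^2/\sqrt{(R-1)(C-1)}$. Therefore (2) implies $\chi<\infty$.

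If $\chi<\infty$, the definition of $\chi$ forces $\nu([\lambda_e,\infty))=0$. By theorem 2, $\nu$ then has no atom in $(0,\infty)$. Weak convergence gives part (a).

### 6.2. The jump

We first count the eigenvalues above the edge. Let $\varphi\ge0$ be smooth and zero on $[0,\lambda_e]$. Expand it in Chebyshev polynomials on $[0,\lambda_{\max}]$, and apply the first bound of lemma 4 to the trace of each term. The coefficients decay faster than any power. The limiting terms sum to zero, because the limiting tree has norm at most $z_e$. With (F1), we obtain

$$\langle\operatorname{Tr}\varphi(J)\rangle=O(1).$$

This proves the last assertion of part (b). It also shows that $\operatorname{supp}\nu$ has only finitely many points above any level greater than $\lambda_e$, since each such point needs an eigenvalue nearby.

Now assume $\chi=\infty$, and for $\lambda>\lambda_*$ put

$$\Phi(\lambda)=\int\frac{\nu(dt)}{\lambda-t}.$$

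Then $\Phi(\lambda)\to\infty$ as $\lambda\downarrow\lambda_*$. If $\lambda_*=\lambda_e$, this is the assumption $\chi=\infty$. Otherwise $\lambda_*$ is an isolated point of the support, and hence an atom.

Take $\lambda=z^2\in(\lambda_*,2RC]$. The identity $\mathbf 1^TJ^{n+n'}\mathbf 1=\sum_x(J^n\mathbf 1)_x(J^{n'}\mathbf 1)_x$ and (F3) give

$$\langle u\rangle=z\,\Phi(\lambda),\qquad\langle u^2\rangle=-z^2\,\Phi'(\lambda)<\infty.\tag{12}$$

Since (2) fails, $\langle K\rangle$ is bounded below in terms of the degree laws. All constants in the rest of the proof depend only on those laws.

Using $g\ge1/z$ in (10), we see that $h_r$ and $h_c$ have finite second moments, and that $1+\langle h_r\rangle+\langle h_c\rangle\lesssim\langle u\rangle$. Next insert (11) in (10), square, and use the independence of the subtrees:

$$\langle h_r^2\rangle\le\frac{d_r}{C-1}\langle h_c^2\rangle+O(\langle u\rangle^2),\qquad\langle h_c^2\rangle\le\frac{d_c}{R-1}\langle h_r^2\rangle+O(\langle u\rangle^2).$$

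The product of the two coefficients is strictly less than one, even at the edge. Solving these inequalities and using (10) at the root gives $\langle u^2\rangle\le\langle u\rangle^2/\omega_0$, for some $\omega_0>0$ depending only on $p_r,p_c$.

By (12), this says $(1/\Phi)'\le1/\omega_0$. Integrating from $\lambda_*$, where $1/\Phi$ vanishes, we find $(\lambda-\lambda_*)\Phi(\lambda)\ge\omega_0$. Letting $\lambda\downarrow\lambda_*$ gives $\nu(\{\lambda_*\})\ge\omega_0$. ∎

### 6.3. Two examples

Take weights uniform on $(0,1)$, and $R=C=20$ with nearly all degrees equal to $20$. The first moment of $\nu$ then exceeds $\lambda_e=76$, so $\lambda_*>\lambda_e$ and case (b) holds.

Now keep the same weights, and take the truncated Poisson degrees simulated in [1], with cutoffs $70$ and $60$. The two Poisson parameters have product $q^2$, with $q=8$. Truncation lowers the mean offspring numbers, so

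$$d_rd_c\langle K\rangle^2\le16<\sqrt{69\cdot59}\approx63.8 .$$

This ensemble is therefore in case (a).

By (9), its largest eigenvalue is at least $\lambda_e-o(1)$ with probability tending to one, where $\lambda_e\approx255.6$. Its top eigenvector can be chosen non-negative, and $\Omega_1\to0$. With the normalisation $|v|^2=M$, the density of its components thus converges to a point mass at zero.

The extended top eigenvector found numerically in [1] for these parameters is consequently a finite-size feature. We expect the crossover size to be extremely large, since the finite trees responsible are extremely rare.

## 7. Summary and conclusions

We proved an operator-norm Wegner estimate on compact subsets of the bulk of diluted Wishart matrices. The assumptions are that all degrees up to the cutoffs occur and that the weights have a compactly supported density of bounded variation. Rare pendant trees act as absorbers after averaging. A switching argument then shows that the absorption controls the square of the mean response, whereas the flux identity (6) bounds it linearly by that response.

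As a result, the signal has a purely absolutely continuous spectral measure in the bulk, even when its mean-field eigenvalue lies there. For non-negative weights, an atom at or above the edge appears exactly when $\chi$ diverges, and the weight of the top atom is bounded away from zero.

Several questions remain. The proof does not cover discrete weights such as $p(K)=\delta(K-1)$, for which isolated finite trees create atoms and (1) is false as stated. The exponent $1/6$ comes from lemma 4, and we expect the true bound on bulk overlaps to be $M^{-1+o(1)}$. Our constants are not uniform near $0$ or $\lambda_e$. Finally, when $\lambda_*>\lambda_e$ we have shown that the atom is shared by a number of eigenvectors with bounded mean, but not that it belongs to the top eigenvector alone.

## Appendix A. Logarithmic moments

We prove lemma 2. Condition on the graph $\mathsf G$ and the colours. By the Cauchy–Schwarz inequality, it suffices to bound $\langle|\ell|^2\rangle$ when one edge $xy$ has its weight frozen at an arbitrary value in $[-\kappa,\kappa]$.

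For fixed $\eta$, the function $\ell$ is bounded and holomorphic in each potential on the lower half-plane. Its value at $\tilde V$ is thus its average over the active Cauchy variables. By Jensen's inequality, we may return to the original matrix $Z-A$, where $Z=z+i\eta Q$.

For a subgraph $\mathsf H$, let $\Delta(\mathsf H)$ be the determinant of the corresponding matrix $Z-A_{\mathsf H}$. These determinants are almost surely non-zero, because they do not vanish when all unfrozen weights are zero. We have $D=\Delta(\mathsf G)/\Delta(\mathsf G-x)$.

Call a random variable $Y$ *tame* if $\langle(\log_+|Y|)^2\rangle\lesssim1$. Square roots, and sums and products of boundedly many tame variables, are tame. We must show that $D$ and $1/D$ are tame.

**(i)** Let $e=ab$ be an unfrozen edge of $\mathsf H$. As a polynomial in its weight,

$$\Delta(\mathsf H)=-\Delta(\mathsf H-a-b)\,(K_e-r_1)(K_e-r_2),$$

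where the roots do not depend on $K_e$. Since $p$ is bounded, $1/(K_e-r)$ is tame uniformly in $r\in\mathbb C$. So is $r/(K_e-r)$, whose modulus is at most $1+\kappa/|K_e-r|$. Therefore

$$\frac{\Delta(\mathsf H-a-b)}{\Delta(\mathsf H)}\quad\text{and}\quad\frac{\Delta(\mathsf H-e)}{\Delta(\mathsf H)}\quad\text{are tame.}$$

**(ii)** Suppose $\mathsf H$ has no frozen edge. Deleting the edges at a vertex $a$ one at a time shows that $\Delta(\mathsf H-a)/\Delta(\mathsf H)$ is tame, because $|Z_{aa}|\ge z$. These ratios are the diagonal entries of $\mathcal R=(Z-A_{\mathsf H})^{-1}$. Jacobi's identity,

$$\mathcal R_{ab}^2=\mathcal R_{aa}\mathcal R_{bb}-\frac{\Delta(\mathsf H-a-b)}{\Delta(\mathsf H)}\qquad(a\ne b),$$

then shows that every entry of $\mathcal R$ is tame.

**(iii)** If $\mathsf H-a$ has no frozen edge, then $\Delta(\mathsf H)/\Delta(\mathsf H-a)$ is tame. This follows from (ii) and the Schur complement formula.

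By (iii), $D$ is tame. If $x$ has a neighbour $b\ne y$, write

$$\frac1D=\frac{\Delta(\mathsf G-x)}{\Delta(\mathsf G-x-b)}\cdot\frac{\Delta(\mathsf G-x-b)}{\Delta(\mathsf G)} .$$

The first factor is tame by (iii), and the second by (i).

Otherwise $x$ is a leaf. Its component has at least three vertices, so $y$ has a neighbour $b\ne x$. Then $\Delta(\mathsf G-y-b)=\zeta\,\Delta(\mathsf G-x-y-b)$, and

$$\frac1D=\frac1\zeta\cdot\frac{\Delta(\mathsf G-x)}{\Delta(\mathsf G-x-y-b)}\cdot\frac{\Delta(\mathsf G-y-b)}{\Delta(\mathsf G)} .$$

This is tame by two applications of (iii) and one of (i). ∎

## Appendix B. Concentration for polynomials of high degree

We prove lemma 4, following the method of [18]. In the configuration model the weights of parallel edges are added, and $\|J\|\le\lambda_{\max}$ still holds. We use Markov's inequality: a polynomial of degree $d$ on an interval of length $b$ satisfies $\|P'\|_\infty\le2d^2\|P\|_\infty/b$.

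**Rational structure.** Classify the vertices by side and degree. Let $n_t$ be the size of class $t$, and put $a_t=n_t/E$ and $x=1/E$. The frequencies of the two degree-one classes are affine functions of the others, which we take as coordinates $a$. Fix a small closed box $\mathcal B$ around the limiting value of $a$, on which all frequencies are positive.

Expand $Y^j$ as a sum over $j$-tuples of walks. Group the terms by the pattern of paired half-edges that they use, up to relabelling the vertices within each class. Suppose a pattern has $e$ edges and $v=\sum_tv_t$ vertices. Its contribution is a coefficient independent of the degree sequence, multiplied by

$$x^{\,j+e-v}\ \frac{\prod_t\prod_{i=0}^{v_t-1}(a_t-ix)}{\prod_{i=0}^{e-1}(1-ix)} .$$

Here $e\le2dj$. Also $v\le e+j$, because the pattern has at most $j$ components. Taking $j=1$ and $x=0$ shows that $y$ is a polynomial in $a$ of degree $O(d)$. For $n=1$ or $n=2k$, the function

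$$\Psi(x,a)=\big\langle(Y-y)^n\big\rangle\prod_{i=0}^{2dn-1}(1-ix)$$

is therefore a polynomial of total degree $O_k(d)$.

**A uniform bound.** Call $(x,a)$ admissible if $x=1/E$ for an integer $E>2dn$, $a\in\mathcal B$, and all $Ea_t$ are integers. Such a point describes an actual configuration model. There $|Y|\le1$ and $|y|\le1$, so $|\Psi|\le2^n$.

Let $x_0=\epsilon_0/d^2$, and rescale $[0,x_0]$ to unit length. Every point of $[0,x_0]\times\mathcal B$ is then within distance $O(x_0)$ of an admissible point of that box. Markov's inequality in each coordinate gives

$$\sup|\Psi|\le2^n+O_k(d^2x_0)\sup|\Psi| ,$$

with suprema over the box. If $\epsilon_0$ is small enough, depending on $k$, then $\sup|\Psi|\le2^{n+1}$. For such $\epsilon_0$ we may also assume that the product in the definition of $\Psi$ is at least $1/2$ on $[0,x_0]$.

**Vanishing at the origin.** Fix the actual value of $a$. For $n=1$ we have $\Psi(0,a)=0$, by the definition of $y$.

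For $n=2k$, hold $P$ fixed and repeat the degree sequence. A switching or a change of one weight alters $Y$ by $O_P(1/E)$, and $\langle Y\rangle-y=O_P(1/E)$. By (F2), $\langle(Y-y)^{2k}\rangle=O_P(E^{-k})$. Hence $\Psi(\cdot,a)$ vanishes to order at least $k$ at zero.

**Conclusion.** Put $r=1$ when $n=1$, and $r=k$ when $n=2k$. Taylor's formula and $r$ applications of Markov's inequality give

$$|\Psi(x,a)|\lesssim_k(d^2x/x_0)^r\lesssim_k(d^4/E)^r\qquad(x\le x_0).$$

For $x>x_0$ the bounds of the lemma are trivial, since $|Y-y|\le2$. ∎
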